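\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times,indentfirst}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\title{Monotone Selections and the Representative Bifunction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cotrina and Z\'u\~niga observed that pseudomonotonicity passes from $-T$ to $-f_T$, where $f_T$ is the representative bifunction of a set-valued map $T$, but does not pass back. We ask when monotonicity of such a bifunction passes back to a selection. For a map $T$ with compact convex values in $\R^n$, let $f_T^\alpha(x,y)$ be $\alpha$ times the maximum plus $1-\alpha$ times the minimum of $\ip{x^*}{y-x}$ over $T(x)$. We prove that monotonicity of $f_T^\alpha$ guarantees a monotone selection exactly when $\alpha\geq1-1/n$. For maps defined on the whole space, it does so exactly when $\alpha\geq 1-1/n$ or $\alpha>1/2$. It follows that relaxed one-sided Lipschitz maps of the plane have one-sided Lipschitz selections with the same constant. In dimension three they may have no one-sided Lipschitz selection at all.
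\bigskip

\noindent{\bf Keywords}: Representative bifunction,~Monotone selection,~Generalized monotonicity,~One-sided Lipschitz map
\bigskip

\noindent{\bf MSC (2020)}: 47H05,~49J40,~54C65,~34A60
\end{abstract}

\section{Introduction}

Let $D$ be a non-empty subset of $\R^n$ and let $T:D\tos\R^n$ have non-empty, compact and convex values. The variational inequality defined by $T$ is the equilibrium problem of the \emph{representative bifunction}
\[
f_T(x,y)=\max_{x^*\in T(x)}\ip{x^*}{y-x}.
\]
In their study of projected solutions, Cotrina and Z\'u\~niga \cite{CZ} use pseudomonotonicity of $-f$ in place of a continuity assumption, since it makes every Minty solution a solution of the equilibrium problem of $f$ \cite[Proposition 3.1]{CZ}. They note that $-f_T$ is pseudomonotone whenever $-T$ is, and that a constant map with two values disproves the converse \cite[Proposition 2.1 and Example 2.1]{CZ}.

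That map has a constant selection, and a single (pseudo)monotone selection of $-T$ already makes $-f_T$ (pseudo)monotone. Is there always such a selection? If not, how much more must be asked of the bifunction? To make the second question precise, for $\alpha\in[0,1]$ we put
\[
f_T^\alpha(x,y)=\alpha\max_{x^*\in T(x)}\ip{x^*}{y-x}+(1-\alpha)\min_{x^*\in T(x)}\ip{x^*}{y-x},
\]
which is the weighting of Hurwicz's criterion in decision theory. Then $f^1_T=f_T$ and $f^0_{-T}=-f_T$. So the monotonicity of $f^\alpha_T$ interpolates between the condition above (after a change of sign) and the monotonicity of $T$ itself.

We find all the values of $\alpha$ for which monotonicity of $f_T^\alpha$ implies that $T$ has a monotone selection:
\begin{center}
\begin{tabular}{c|ccc}
 & $n=1$ & $n=2$ & $n\geq3$\\ \hline
arbitrary $D$ & $\alpha\geq0$ & $\alpha\geq1/2$ & $\alpha\geq1-1/n$\\
$D=\R^n$ & $\alpha\geq0$ & $\alpha\geq1/2$ & $\alpha>1/2$
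\end{tabular}
\end{center}
No continuity is needed for the positive results. Outside these ranges there may not even be a quasimonotone selection, and $T$ can be taken Lipschitz.

The borderline value $\alpha=1/2$ covers, up to sign and a multiple of the identity, the relaxed one-sided Lipschitz maps of the theory of differential inclusions (see e.g. \cite{DF}). The closest earlier work that we know is that of Baier and Farkhi \cite{BF}. They obtained one-sided Lipschitz selections of these maps on the real line, and in higher dimension under a stronger hypothesis formulated with the Demyanov difference. We show that, for convex values, no additional hypothesis is needed in the plane, and that the statement is false in every dimension $n\geq3$.

Our proofs borrow from rigidity theory, where monotone maps on finite sets are called expansive motions. Their duality with non-negative stresses is used by Connelly, Demaine and Rote \cite{CDR} and by Bouchitt\'e, Mattei, Milton and Seppecher \cite{BMMS}. The idea of reducing to pointed frameworks comes from the planar theory of Rote, Santos and Streinu \cite{RSS}.

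Section \ref{S2} fixes the terminology and lists the classical results that we use. Section \ref{S3} shows how far one can go by selecting from each value separately. The table is proved in Section \ref{S4}. Section \ref{S5} contains applications to one-sided Lipschitz maps and to quasi-variational inequalities.

\section{Definitions and preliminary results}\label{S2}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for an open ball, $I$ for the identity and $e_1,\dots,e_n$ for the canonical basis. Throughout, an \emph{operator on $D\subset\R^n$} is a map $T:D\tos\R^n$ with non-empty, compact and convex values. Continuity and Lipschitz continuity of operators refer to the Hausdorff distance. A \emph{selection} of $T$ is a function $\sigma$ with $\sigma(x)\in T(x)$ for all $x\in D$.

A bifunction $f:D\times D\to\R$ is called:
\begin{itemize}
\item \emph{monotone}, if $f(x,y)+f(y,x)\leq0$ for all $x,y\in D$;
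\item \emph{pseudomonotone}, if $f(x,y)\geq0$ implies $f(y,x)\leq0$;
\item \emph{quasimonotone}, if $f(x,y)>0$ implies $f(y,x)\leq0$.
\end{itemize}
Each property implies the next. A function $\sigma:D\to\R^n$ has one of them when the bifunction $\ip{\sigma(x)}{y-x}$ does. A set $G\subset\R^n\times\R^n$, or the set-valued map with graph $G$, is monotone if $\ip{x^*-y^*}{x-y}\geq0$ for all $(x,x^*),(y,y^*)\in G$.

For a non-empty compact convex set $P$ we put
\[
h_P(v)=\max_{a\in P}\ip av,\qquad H_P(v)=\alpha h_P(v)-(1-\alpha)h_P(-v),
\]
so that $f_T^\alpha(x,y)=H_{T(x)}(y-x)$. The number $H_P(v)$ is positively homogeneous in $v$, additive in $P$ and non-decreasing in $\alpha$. Moreover,
\begin{equation}\label{width}
H_P(v)+H_P(-v)=(2\alpha-1)\bigl(h_P(v)+h_P(-v)\bigr).
\end{equation}

An operator $T$ is \emph{weakly monotone} if, for all $x,y\in D$ and $x^*\in T(x)$, some $y^*\in T(y)$ satisfies $\ip{y^*-x^*}{y-x}\geq0$. Equivalently,
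\begin{equation}\label{weak}
h_{T(x)}(y-x)\leq h_{T(y)}(y-x),\quad\mbox{for all }x,y\in D.
\end{equation}

The next inequality is proved in \cite[no.~34]{BoFe}.

\begin{theorem}[Minkowski]\label{Mink}
Let $c$ be the centroid of a compact convex set $P$ of dimension $d$, taken in its affine hull. If $\alpha\geq d/(d+1)$, then $\ip cv\leq H_P(v)$ for all $v$.
\end{theorem}

For the following facts we refer to \cite[Chapters II and III]{Brezis} and \cite[Chapter 12]{RW}.

\begin{theorem}\label{MM}
Every non-empty monotone map has a maximal monotone extension whose range lies in the closed convex hull of the original range. If $M:\R^n\tos\R^n$ is maximal monotone, then:
\begin{enumerate}
\item $M$ has closed graph and convex values, and on the interior of the closure of its domain it is locally bounded with non-empty values;
\item if the range of $M$ is bounded, its domain is $\R^n$;
\item for $\tau>0$, $(M+\tau I)^{-1}$ is a monotone $1/\tau$-Lipschitz function on $\R^n$;
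\item if the domain of $M$ is $\R^n$, the sum of $M$ and the normal cone map $N_K$ of a non-empty closed convex set $K$ is maximal monotone;
\item if the domain of $M$ is $\R^n$ and $L\in\R$, the inclusion $\dot x\in Lx-M(x)$ has a unique solution on $[0,+\infty[$ from each initial point, and its value at time $t$ is an $e^{Lt}$-Lipschitz function of that point.
\end{enumerate}
\end{theorem}

Applying part 3 to the inverse of a maximal monotone extension with bounded range, we get the following statement.

\begin{corollary}\label{Yos}
Let $G\subset\R^n\times\R^n$ be non-empty, bounded and monotone, and let $\tau>0$. There is a bounded, Lipschitz and monotone function $\sigma:\R^n\to\R^n$ such that $\sigma(x+\tau x^*)=x^*$ for all $(x,x^*)\in G$.
\end{corollary}

\section{Elementary relations}\label{S3}

\begin{proposition}\label{elem}
Let $T$ be an operator on $D\subset\R^n$.
\begin{enumerate}
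\item If $T$ has a (pseudo)monotone selection, then $f_T^0$ is (pseudo)monotone.
\item If $T$ is weakly monotone, then $f_T^\alpha$ is monotone for all $\alpha\leq1/2$.
\item If $\alpha\geq n/(n+1)$ and $f_T^\alpha$ is (pseudo)monotone, then the centroid of $T(x)$ defines a (pseudo)monotone selection.
\end{enumerate}
\end{proposition}
\begin{proof}
A bifunction bounded above by a (pseudo)monotone one is (pseudo)monotone. This gives part 1 and, with Theorem \ref{Mink}, part 3. Adding \eqref{weak} to the same inequality with $x$ and $y$ exchanged shows that $f_T^{1/2}$ is monotone, and part 2 follows.
\end{proof}

For pseudomonotonicity, the bound in part 3 cannot be lowered when $n\geq2$.

\begin{example}\label{ex-pseudo}
Let $n\geq2$ and $\alpha<n/(n+1)$. Take unit vectors $x_0,\dots,x_n$ with $\ip{x_i}{x_j}=-1/n$ for $i\neq j$. Their sum is $0$, and $P=-\co\{x_0,\dots,x_n\}$ satisfies $H_P(x_j)=\alpha/n-(1-\alpha)<0$. The $x_j$ are pairwise linearly independent, so some skew-symmetric matrix $W$ has $\ip{Wx_i}{x_j}\neq0$ for all $i\neq j$. Define
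\[
T(0)=P,\qquad T(x_j)=\{Wx_j-\varepsilon x_j\}.
\]
For small $\varepsilon>0$, the numbers $f_T^\alpha(x,y)$ and $f_T^\alpha(y,x)$ have strictly opposite signs whenever $x\neq y$, so $f_T^\alpha$ is pseudomonotone. Any selection $\sigma$ has $\ip{\sigma(0)}{x_j}\geq0$ for some $j$, while $\ip{\sigma(x_j)}{x_j}=-\varepsilon$. Hence no selection is pseudomonotone.
\end{example}

\begin{remark}
For $\alpha<n/(n+1)$, no rule $P\mapsto c(P)\in P$, such as the centroid or the Steiner point, gives a monotone selection whenever $f^\alpha_T$ is monotone. Indeed, test the rule on $T(0)=P$ and $T(v)=\{b\}$, where $\ip bv=H_P(v)$. This forces $\ip{c(P)}v\leq H_P(v)$ for all $v$, which is impossible for the simplex of Example \ref{ex-pseudo}.
\end{remark}

For Lipschitz selections, Fefferman and Shvartsman \cite{FS} proved that it is enough to examine sets with a bounded number of points, at the price of a larger Lipschitz constant. Monotone selections cannot be detected in this way.

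\begin{example}
Fix $N\geq2$. For $0\leq j\leq N$ put $x_j=(j,j^2/2)$ and $q_j=(j-1,-1)$, so that
\[
\ip{q_j}{x_j-x_i}=\tfrac12(j-i)(j-i-2),\qquad\ip{q_j-q_i}{x_j-x_i}=(j-i)^2.
\]
Let $T(x_0)=\{0\}$, $T(x_N)=\{q_N\}$ and $T(x_j)=[0,q_j]$ for $0<j<N$. At the other points of $\R^2$, let $T$ be a fixed closed ball containing all these sets. A pseudomonotone selection that vanishes at $x_{j-1}$ must vanish at $x_j$, so there is none. However, if one point $x_k$ is deleted, the values $0$ for $j<k$ and $q_j$ for $j>k$ are monotone, and Theorem \ref{MM} extends them to a monotone selection on $\R^2\setminus\{x_k\}$. Thus $T$ has a monotone selection on every set of at most $N$ points. In particular $f_T^0$ is monotone, and our first question has a negative answer.
\end{example}

\section{Main results}\label{S4}

We begin with arbitrary domains.

\begin{theorem}\label{main1}
Let $T$ be an operator on $D\subset\R^n$ and let $\alpha\geq1-1/n$. If $f_T^\alpha$ is monotone, then $T$ has a monotone selection.
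\end{theorem}

The proof rests on two lemmas. The first one gains a dimension over Theorem \ref{Mink} for vectors that lie in an open half-space.

\begin{lemma}\label{push}
Let $P\subset\R^n$ be non-empty, compact and convex, and let $\alpha\geq1-1/n$. If $0\notin\co\{v_1,\dots,v_k\}$ and $v=v_1+\dots+v_k$, then
\[
\min_{a\in P}\ip av\leq\sum_{j=1}^kH_P(v_j).
\]
\end{lemma}
\begin{proof}
Call the minimum $\mu$. By separation, there is a vector $u$ with $\ip u{v_j}>0$ for all $j$ and $\ip uv=1$. The affine map
\[
\pi(a)=a-(\ip av-\mu)u
\]
sends $P$ onto a compact convex subset $P'$ of the hyperplane $\ip\cdot v=\mu$. For $a\in P$ we have $\ip{\pi(a)}{v_j}\leq\ip a{v_j}$. So neither the maximum nor the minimum of $\ip\cdot{v_j}$ increases in passing from $P$ to $P'$, and $H_{P'}(v_j)\leq H_P(v_j)$. Since $P'$ has dimension at most $n-1$, its centroid $c$ satisfies $\ip c{v_j}\leq H_{P'}(v_j)$ by Theorem \ref{Mink}. We add these inequalities and use $\ip cv=\mu$.
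\end{proof}

Given distinct points $x_1,\dots,x_N$, a \emph{stress} is a family of numbers $w_{ij}=w_{ji}\geq0$ with $w_{ii}=0$. Its \emph{resultants} are the vectors $v_i=\sum_jw_{ij}(x_j-x_i)$. The second lemma uses the star--mesh transformation of electrical networks.

\begin{lemma}\label{pointed}
Every stress has the same resultants as some stress $w$ such that $x_i\notin\co\{x_j:w_{ij}>0\}$ for all $i$.
\end{lemma}
\begin{proof}
The stresses with the given resultants form a closed subset of an orthant, so one of them, $w$, minimizes $\sum_{i<j}w_{ij}$. Fix $i$, let $J=\{j:w_{ij}>0\}$, and suppose that $x_i=\sum_{j\in J}\lambda_jx_j$ is a convex combination. For small $t>0$ we obtain another stress by subtracting $t\lambda_j$ from $w_{ij}=w_{ji}$ for $j\in J$, and adding $t\lambda_j\lambda_k$ to $w_{jk}$ for distinct $j,k\in J$. The resultant $v_i$ changes by $-t\sum_j\lambda_j(x_j-x_i)=0$. For $j\in J$, the resultant $v_j$ changes by
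\[
-t\lambda_j(x_i-x_j)+t\lambda_j\sum_{k\in J}\lambda_k(x_k-x_j)=0.
\]
The total weight changes by $-t+t\sum_{j<k}\lambda_j\lambda_k\leq-t/2$, which contradicts minimality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
The product $\prod_{x\in D}T(x)$ is compact, and each monotonicity inequality defines a closed subset of it. We may therefore assume that $D=\{x_1,\dots,x_N\}$. Suppose that no selection is monotone. Then the compact convex set of all vectors
\[
\bigl(\ip{a_i}{x_j-x_i}+\ip{a_j}{x_i-x_j}\bigr)_{i<j},\qquad a_i\in T(x_i),
\]
misses the non-positive orthant. Strict separation gives a stress $w$ whose resultants satisfy
\[
\sum_i\min_{a\in T(x_i)}\ip a{v_i}>0.
\]
Only the resultants appear here, so we can take $w$ as in Lemma \ref{pointed}. For each $i$, apply Lemma \ref{push} to the non-zero vectors among the $w_{ij}(x_j-x_i)$; if there are none, then $v_i=0$. We obtain
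\[
0<\sum_{i,j}w_{ij}f_T^\alpha(x_i,x_j)=\sum_{i<j}w_{ij}\bigl(f_T^\alpha(x_i,x_j)+f_T^\alpha(x_j,x_i)\bigr)\leq0,
\]
a contradiction.
\end{proof}

The constant $1-1/n$ is optimal.

\begin{example}\label{star}
Let $n\geq2$ and $\alpha<1-1/n$. Choose $\gamma>1/n$ and $\varepsilon>0$ with $\gamma+\varepsilon<1-\alpha$. With $\mathbf1=e_1+\dots+e_n$, define an operator on $\{0,e_1,\dots,e_n\}$ by
\[
T(0)=\gamma\mathbf1-\co\{e_1,\dots,e_n\},\qquad T(e_j)=\{e_j-(1+\varepsilon)\mathbf1\}.
\]
Then $f_T^\alpha(0,e_j)+f_T^\alpha(e_j,0)=\gamma-1+\alpha+\varepsilon<0$, and $f_T^\alpha(e_i,e_j)=-1$ for $i\neq j$. So $f_T^\alpha$ is monotone. For any selection $\sigma$, the coordinates of $\sigma(0)$ add up to $n\gamma-1>0$. Hence $\ip{\sigma(0)}{e_j}>0$ for some $j$, whereas $\ip{\sigma(e_j)}{e_j}=-\varepsilon$. No selection is quasimonotone.
\end{example}

On open domains there is a bound that does not depend on the dimension.

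\begin{theorem}\label{main2}
Let $T$ be an operator on an open set $D\subset\R^n$ and let $\alpha>1/2$. If $f_T^\alpha$ is monotone, then $T$ has a monotone selection.
\end{theorem}
\begin{proof}
For each polytope $P$ with rational vertices and positive diameter, let $E_P$ be the set of $x\in D$ such that $T(x)$ is within Hausdorff distance $(2\alpha-1)\diam(P)/4$ of $P$. These countably many sets cover the points where $T$ is not a singleton. If $x,y\in E_P$ are distinct and $v=(y-x)/\|y-x\|$, then \eqref{width} and the monotonicity of $f_T^\alpha$ give
\[
h_P(v)+h_P(-v)\leq\diam(P)/2.
\]
The maximum of the left side over the unit sphere is $\diam(P)$, so these directions $v$ are not dense in the sphere. Hence $E_P$ is nowhere dense. By Baire's theorem, $T(y)=\{\sigma(y)\}$ for all $y$ in a dense subset $D_0$ of $D$, and $\sigma$ is monotone there.

Let $M$ be a maximal monotone extension of $\sigma$. On $D$ it is locally bounded, with non-empty, compact and convex values. It suffices to show that $T(x)\cap M(x)\neq\emptyset$ for every $x\in D$. Otherwise, for some $x$ and $v$,
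\[
\min_{a\in T(x)}\ip av>h_{M(x)}(v).
\]
Take $y_k=x+t_kv_k\in D_0$ with $t_k\downarrow0$ and $v_k\to v$. Monotonicity of $f^\alpha_T$ gives
\[
\min_{a\in T(x)}\ip a{v_k}\leq H_{T(x)}(v_k)\leq\ip{\sigma(y_k)}{v_k}.
\]
A subsequence of $(\sigma(y_k))$ converges to a point of $M(x)$, and in the limit we get a contradiction.
\end{proof}

For $n\geq3$, Theorem \ref{main2} fails at $\alpha=1/2$, even under stronger assumptions.

\begin{theorem}\label{main3}
For every $n\geq3$ there is a Lipschitz and weakly monotone operator on $\R^n$ that has no quasimonotone selection.
\end{theorem}

Three lemmas prepare the proof. The first one builds an operator on the whole space from data on a finite graph.

\begin{lemma}\label{ext}
Let $x_0,\dots,x_N\in\R^n$ be distinct points and let $m_0,\dots,m_N$ be vectors, with $x_0=m_0=0$ and
\[
c_{ij}:=\ip{m_i-m_j}{x_i-x_j}\geq0,\quad\mbox{for all }i,j.
\]
Call $[x_i,x_j]$ an \emph{edge} when $i\neq j$ and $c_{ij}=0$. Let $P_0,\dots,P_N$ be non-empty compact convex sets. Suppose that
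\begin{enumerate}
\item no three of the points are pairwise joined by edges;
\item the relative interior of an edge contains no $x_k$ and meets no other edge;
\item for each edge $[x_i,x_j]$, the function $\ip\cdot{x_j-x_i}$ has the same range on $P_i$ and on $P_j$.
\end{enumerate}
Then for every $\varepsilon>0$ there is a bounded, Lipschitz and weakly monotone operator $T$ on $\R^n$, single-valued outside a bounded set, with the following property. For some $\tau\in\,]0,\varepsilon[$ and some vectors $b_i$ with $b_0=0$, the points $y_i=x_i+\tau m_i$ satisfy $T(y_i)=P_i+b_i$, and
\[
\ip{b_i-b_j}{y_i-y_j}\leq\varepsilon,\quad\mbox{for each edge }[x_i,x_j].
\]
\end{lemma}
\begin{proof}
Let $\Gamma$ be the union of the edges and the points $x_i$. Fix $\delta>0$ with $\delta\|x_i-x_j\|^2<\varepsilon$ for all $i,j$. By \eqref{weak}, we must make all the functions $t\mapsto h_{T(x+tv)}(v)$ non-decreasing.

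\emph{Step 1: near $\Gamma$.} Let $\Gamma_i$ be the union of the points $x_j$ with $j\neq i$ and of the edges that do not end at $x_i$. By assumption 2, the open sets $\R^n\setminus\Gamma_i$ cover $\Gamma$. Take smooth functions $\varphi_i\geq0$, with compact support in $\R^n\setminus\Gamma_i$, whose sum $\varphi$ equals $1$ near $\Gamma$. There is $r>0$ such that on $B(x_i,r)$ we have $\varphi_i=1$ and $\varphi_j=0$ for $j\neq i$. Put
\[
q(x,v)=\sum_i\ip{\nabla\varphi_i(x)}v\,h_{P_i}(v).
\]
Consider an edge $E=[x_i,x_j]$. Let $x_E$ be one of its ends and let $\Pi_E$ be the orthogonal projection onto $(x_j-x_i)^\perp$. Near $E$ we have $\varphi_i+\varphi_j=1$ and the other $\varphi_k$ vanish, so
\[
q(x,v)=\ip{\nabla\varphi_i(x)}v\bigl(h_{P_i}(v)-h_{P_j}(v)\bigr).
\]
By assumption 3, the Lipschitz function $h_{P_i}-h_{P_j}$ vanishes on the kernel of $\Pi_E$. Hence there is $\kappa>0$ such that, for every edge $E$ and $x\in E$,
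\begin{equation}\label{young}
|q(x,v)|\leq\kappa\|v\|\,\|\Pi_Ev\|\leq\frac\delta2\|v\|^2+\frac{\kappa^2}{2\delta}\|\Pi_Ev\|^2.
\end{equation}
Choose a smooth $\chi_E\geq0$ that equals $1$ on $E\setminus(B(x_i,r)\cup B(x_j,r))$, and whose support is compact and meets $\Gamma$ only in the relative interior of $E$. Define
\[
g(x)=\delta\varphi(x)x+\frac{\kappa^2}{2\delta}\sum_E\chi_E(x)\Pi_E(x-x_E),\qquad Q(x,v)=q(x,v)+\ip{g'(x)v}v.
\]
For $x\in E$ we have $\Pi_E(x-x_E)=0$, and therefore
\[
\ip{g'(x)v}v=\delta\|v\|^2+\frac{\kappa^2}{2\delta}\chi_E(x)\|\Pi_Ev\|^2.
\]
Using \eqref{young} where $\chi_E=1$, and $q=0$ on the balls $B(x_i,r)$, we get $Q(x,v)\geq\frac\delta2\|v\|^2$ for all $x\in\Gamma$.

The function $Q$ is continuous, positively homogeneous of degree two in $v$, and zero for $x$ outside a compact set. So $Q(x,v)\geq-\beta\|v\|^2$ everywhere for some $\beta>0$, and $Q(x,\cdot)\geq0$ for $x$ outside a compact set $Z$ disjoint from $\Gamma$.

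\emph{Step 2: correction on $Z$.} Let $z\in Z$. We claim that some vector $a_z$ satisfies $\ip{a_z-m_i}{z-x_i}>0$ for all $i$. If not, the theorem of the alternative for strict linear inequalities gives a convex combination $z=\sum_i\lambda_ix_i$ with
\[
0\leq\sum_i\lambda_i\ip{m_i}{z-x_i}=-\sum_{i<j}\lambda_i\lambda_jc_{ij}.
\]
The points with $\lambda_i>0$ are then pairwise joined by edges. There are at most two of them by assumption 1, so $z\in\Gamma$, which is false.

By the claim, for a small $r_z>0$ the set
\[
G_z=\{(x_i,m_i):0\leq i\leq N\}\cup\{(z+u,a_z+u):\|u\|\leq2r_z\}
\]
is monotone. Cover $Z$ by the balls $B(z,r_z)$ with $z$ in a finite set $Z_0$, say of $p$ elements. Let $\tau\in\,]0,1]$ satisfy $\tau\|a_z\|\leq r_z$ for all $z\in Z_0$, and let $\sigma_z$ be the function given by Corollary \ref{Yos} for $G_z$ and $\tau$. Then $\sigma_z(y_i)=m_i$. Also $\sigma_z(z+\tau a_z+(1+\tau)u)=a_z+u$ for $\|u\|\leq 2r_z$, so $\sigma_z$ has derivative $(1+\tau)^{-1}I$ on $B(z,r_z)$. Set
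\[
T(x)=\sum_i\varphi_i(x)P_i+g(x)+2\beta\sum_{z\in Z_0}\sigma_z(x).
\]
This operator is bounded, Lipschitz, and single-valued outside a bounded set. For almost every $t$, the Lipschitz function $t\mapsto h_{T(x+tv)}(v)$ has derivative
\[
Q(x+tv,v)+2\beta\sum_{z\in Z_0}\frac{d}{dt}\ip{\sigma_z(x+tv)}v.
\]
Every term of the sum is non-negative, and one of them is at least $\|v\|^2/2$ when $x+tv\in Z$. So the derivative is non-negative, and $T$ is weakly monotone.

Finally, for small $\tau$ we have $T(y_i)=P_i+b_i$ with $b_i=\delta y_i+2\beta p\,m_i$. On an edge,
\[
\ip{b_i-b_j}{y_i-y_j}=\delta\|y_i-y_j\|^2+2\beta p\,\tau\|m_i-m_j\|^2.
\]
Since $\beta$ and $p$ do not depend on $\tau$, this is less than $\varepsilon$ for small $\tau$.
\end{proof}

We apply the lemma to three quadrilaterals, each tied to the origin by one edge. In sums over $i=1,\dots,4$, the index $5$ stands for $1$.

\begin{lemma}\label{gadget}
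There is a bounded, Lipschitz and weakly monotone operator $T$ on $\R^3$, single-valued outside a bounded set, together with points $y_i^l$ ($1\leq i\leq4$, $1\leq l\leq3$), with the following properties. For each $l$, the points $y_1^l,\dots,y_4^l$ lie in an open half-plane bounded by $\R e_3$. For all $a_0\in T(0)$ and $a_i^l\in T(y_i^l)$,
\begin{gather}
\max_l\ip{a_0}{y_1^l}>0,\label{root}\\
2\ip{a_1^l}{y_1^l}+\sum_{i=1}^4\ip{a_{i+1}^l-a_i^l}{y_{i+1}^l-y_i^l}\leq-1,\quad l=1,2,3.\label{cycle}
\end{gather}
\end{lemma}
\begin{proof}
We start in the plane, with $x_0=m_0=0$ and the following data, where each $t_i$ runs over $[-5,5]$:
\[
\begin{array}{c|cccc}
i&1&2&3&4\\ \hline
x_i&(1,1)&(2,0)&(3,1)&(2,-1)\\
m_i&(1,-1)&(3,1)&(5,-1)&(3,0)\\
p_i\in P_i&(t_1-1,0)&(t_2-1,0)&(3t_3-1,-2t_3)&(t_4-1,0)
\end{array}
\]
One finds
\[
c_{01}=c_{12}=c_{23}=c_{34}=c_{14}=0,\quad c_{02}=c_{04}=6,\quad c_{03}=14,\quad c_{13}=8,\quad c_{24}=1.
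\]
The five edges satisfy assumptions 1 and 2 of Lemma \ref{ext}. Orient each edge from left to right. The scalar product with the edge vector then has range $[-6,4]$ on $P_i$, for each end $x_i\neq0$ of that edge. Furthermore,
\begin{multline}\label{exact}
2\ip{p_1}{x_1}+\sum_{i=1}^4\ip{p_{i+1}-p_i}{x_{i+1}-x_i}\\
=2(t_1-1)+(t_2-t_1)+(t_3-t_2)+(-t_3-t_4)+(t_4-t_1)=-2.
\end{multline}

Let $\omega_1,\omega_2,\omega_3\in\R^3$ be unit vectors orthogonal to $e_3$, at angles $2\pi/3$ from each other. Denote by $x_i^l,m_i^l,P_i^l$ ($i\geq1$) the images of the planar data under the isometry $(\xi_1,\xi_2)\mapsto\xi_1\omega_l+\xi_2e_3$. If $\rho_i>0$ and $\mu_i>0$ are the first coordinates of $x_i$ and $m_i$, then for $l\neq l'$
\[
\ip{m_i^l-m_j^{l'}}{x_i^l-x_j^{l'}}=c_{ij}+\tfrac32(\mu_i\rho_j+\mu_j\rho_i)>0.
\]
So, for these twelve points and the origin, the edges are exactly the three copies of the planar ones. The vectors $x_1^l=\omega_l+e_3$ form a basis. Let $P_0$ be the triangle whose vertices, in the coordinates $(\ip a{x_1^l})_{l=1}^3$, are
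\[
(-6,4,4),\qquad(4,-6,4),\qquad(4,4,-6).
\]
Each coordinate has range $[-6,4]$ on $P_0$. Hence Lemma \ref{ext} applies, and it gives $T$ and points $y_i^l=x_i^l+\tau m_i^l$ in the required half-planes.

On $T(0)=P_0$ we have $\sum_l\ip{a_0}{y_1^l}=2+O(\varepsilon)$. By \eqref{exact}, the left side of \eqref{cycle} is at most $-2+O(\varepsilon)+6\varepsilon$, where the last term comes from the vectors $b_i$. The implied constants depend only on the data above, so a small $\varepsilon$ gives both inequalities.
\end{proof}

This operator has no monotone selection. To exclude quasimonotone ones we will add a fast rotation and average along its orbits.

\begin{lemma}\label{aver}
Let $\xi,\zeta:\Q\to[-A,A]$ be such that $\xi(s)+t-s>0$ implies $\zeta(t)+t-s\geq0$. Then, as $N\to\infty$,
\[
\frac1{N^2}\sum_{i=1}^{N^2}\bigl(\xi(i/N)-\zeta(i/N)\bigr)\leq O(1/N).
\]
\end{lemma}
\begin{proof}
In $\{1,\dots,N^2\}^2$, the set $U=\{(i,j):j>i-N\xi(i/N)\}$ is contained in $V=\{(i,j):i\leq j+N\zeta(j/N)\}$. For fixed $i$, the number of $j$ with $(i,j)\in U$ is $N^2-i+N\xi(i/N)$ up to an error. The error is at most $1$ if $NA\leq i\leq N^2-NA$, and at most $NA+1$ for the $O(N)$ other indices. Counting $V$ in the same way for fixed $j$, we get
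\[
|U|=\frac{N^4}2+N\sum_i\xi(i/N)+O(N^2),\qquad|V|=\frac{N^4}2+N\sum_j\zeta(j/N)+O(N^2).
\]
Now divide the inequality $|U|\leq|V|$ by $N^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main3}]
If $T$ is an example on $\R^3$, then $(x,x')\mapsto T(x)\times\{0\}$ is an example on $\R^3\times\R^{n-3}$. So let $n=3$ and take $T$ from Lemma \ref{gadget}. Put $Wx=e_3\times x$, and let $R_\theta=e^{\theta W}$ be the rotation of angle $\theta$ about $\R e_3$. Since $W$ is skew-symmetric, every operator $T+kW$ is Lipschitz and weakly monotone. Suppose that for each $k\in\N$ it has a quasimonotone selection $\sigma_k+kW$.

Along a subsequence, $\sigma_k(0)\to a_0\in T(0)$. By \eqref{root} we can fix $l$ with $\ip{a_0}{y_1^l}>0$, and we drop this superscript. Passing to a diagonal subsequence, we may assume that the limits
\[
a_i(s)=\lim_k\sigma_k(R_{s/k}y_i)\in T(y_i)
\]
exist for all $s\in\Q$ and $i=1,\dots,4$. Quasimonotonicity between $0$ and $R_{s/k}y_1$ gives, in the limit,
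\begin{equation}\label{stem}
\ip{a_1(s)}{y_1}\geq0.
\end{equation}
Let $d_i>0$ be the distance from $y_i$ to $\R e_3$. The points $y_i$ lie in one half-plane bounded by this axis. Hence, for $x=R_{s/k}y_i$ and $y=R_{t/k}y_j$,
\[
\ip{kWx}{y-x}=\ip{kWy}{y-x}=kd_id_j\sin\frac{t-s}k\longrightarrow d_id_j(t-s).
\]
Quasimonotonicity between $x$ and $y$ therefore gives
\[
\ip{a_i(s)}{y_j-y_i}+d_id_j(t-s)>0~\Rightarrow~\ip{a_j(t)}{y_j-y_i}+d_id_j(t-s)\geq0.
\]
The averages $\bar a_i=N^{-2}\sum_{\nu=1}^{N^2}a_i(\nu/N)$ belong to $T(y_i)$ by convexity. After division by $d_id_j$, Lemma \ref{aver} shows that $\ip{\bar a_j-\bar a_i}{y_j-y_i}\geq-O(1/N)$. Also $\ip{\bar a_1}{y_1}\geq0$ by \eqref{stem}. For large $N$ this contradicts \eqref{cycle}. Hence some $T+kW$ has no quasimonotone selection.
\end{proof}

We can now complete the second row of the table.

\begin{corollary}
For $n\geq1$ and $\alpha\in[0,1]$, the following are equivalent:
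\begin{enumerate}
\item $\alpha\geq1-1/n$ or $\alpha>1/2$;
\item every operator $T$ on $\R^n$ with $f_T^\alpha$ monotone has a monotone selection;
\item every Lipschitz operator $T$ on $\R^n$ with $f_T^\alpha$ monotone has a quasimonotone selection.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorems \ref{main1} and \ref{main2} show that 1 implies 2, and 2 clearly implies 3. If $n\geq3$ and $\alpha\leq1/2$, then 3 fails by Theorem \ref{main3} and Proposition \ref{elem}. It remains to disprove 3 for $n=2$ and $\alpha<1/2$.

Let $x_0,x_1,x_2$ and $P_0,P_1,P_2$ be the points and the values in Example \ref{star}. For small $r>0$ the balls $B(x_i,2r)$ are disjoint, and
\[
H_{P_i}(y-x)+H_{P_j}(x-y)\leq0,\quad\mbox{for }x\in B(x_i,r),~y\in B(x_j,r).
\]
For $i\neq j$ this holds because the inequalities of the example are strict, and for $i=j$ by \eqref{width}. Take Lipschitz functions $\varphi_i:\R^2\to[0,1]$, equal to $1$ on $B(x_i,r)$ and to $0$ outside $B(x_i,2r)$. The values of $T_0=\sum_i\varphi_iP_i$ lie in some ball $B(0,A)$. Let $d(x)=\min_i\|x-x_i\|$ and
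\[
T(x)=T_0(x)+\frac{2A\,d(x)}{(1-2\alpha)r}\,\overline{B(0,1)}.
\]
Then $f_T^\alpha(x,y)=f_{T_0}^\alpha(x,y)-2Ar^{-1}d(x)\|y-x\|$. The sum $f_T^\alpha(x,y)+f_T^\alpha(y,x)$ is non-positive by the choice of $r$ when $d(x),d(y)<r$, and by the choice of $A$ otherwise. Since $T(x_i)=P_i$, this Lipschitz operator has no quasimonotone selection.
\end{proof}

\section{Applications}\label{S5}

Both applications concern the value $\alpha=1/2$.

\subsection{One-sided Lipschitz maps}

Let $L\in\R$. A function $\sigma$ is \emph{one-sided Lipschitz} with constant $L$ if $LI-\sigma$ is monotone. An operator $F$ on $D$ is \emph{relaxed one-sided Lipschitz} with constant $L$ if $LI-F$ is weakly monotone. That is, for all $x,y\in D$ and $x^*\in F(x)$ there is $y^*\in F(y)$ with
\[
\ip{x^*-y^*}{x-y}\leq L\|x-y\|^2.
\]

\begin{theorem}\label{OSL}
\begin{enumerate}
\item If an operator on a subset of $\R^2$ is relaxed one-sided Lipschitz with constant $L$, then it has a one-sided Lipschitz selection with constant $L$.
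\item For $n\geq3$ there is a bounded continuous operator on $\R^n$, relaxed one-sided Lipschitz with constant $0$, none of whose selections is one-sided Lipschitz, with any constant, on any neighborhood of the origin.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Proposition \ref{elem} and Theorem \ref{main1}.

For part 2 it is again enough to treat $n=3$. Let $T$ be as in Lemma \ref{gadget}, and let $Y$ consist of the origin and the points $y_i^l$. By \eqref{root} and \eqref{cycle}, every selection $\sigma$ of $T$ satisfies
\[
\ip{\sigma(y)-\sigma(y')}{y-y'}\leq-\eta\quad\mbox{for some }y,y'\in Y,
\]
with $\eta=1/6$. After rescaling, which changes $\eta>0$, we may assume that $B(0,1)$ contains $Y$ and all the values of $T$, and that $T$ is single-valued outside $B(0,1)$. Let $\ell$ be a Lipschitz constant of $T$. Choose $\theta\in\,]0,1/4]$ with $4(\ell+1)\theta/(1-\theta)\leq\eta/2$, and put
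\[
S(x)=\sum_{k\geq1}\theta^kT\bigl(\theta^{-2k}(x-2^{-k}e_1)\bigr).
\]
The series converges uniformly, so $S$ is a bounded, continuous and weakly monotone operator. The balls $B_k=B(2^{-k}e_1,\theta^{2k})$ are disjoint. On $B_k$ all the terms but the $k$-th are single-valued, and the oscillation of their sum is at most
\[
2\theta^{2k}\ell\sum_{j<k}\theta^{-j}+2\sum_{j>k}\theta^j\leq\frac{2(\ell+1)\theta^{k+1}}{1-\theta}\leq\frac\eta4\theta^k.
\]
Hence, for every selection $\sigma$ of $S$ and every $k$, there are distinct $y,y'\in B_k$ with
\[
\ip{\sigma(y)-\sigma(y')}{y-y'}\leq-\eta\theta^{3k}+\frac\eta2\theta^{3k}\leq-\frac\eta8\theta^{-k}\|y-y'\|^2.
\]
The operator $-S$ has the required properties.
\end{proof}

On the real line, a weakly monotone operator is an interval with non-decreasing end points, so a monotone selection passes through every point of its graph. This is lost in the plane.

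\begin{example}
Apply Lemma \ref{ext} to the planar data in the proof of Lemma \ref{gadget}, with $P_0=P_1$. For small $\varepsilon$ we get a Lipschitz and weakly monotone operator $T$ on $\R^2$ that satisfies $0\in T(0)$ and inequality \eqref{cycle}, without superscripts. For a monotone selection vanishing at the origin, every term on the left of \eqref{cycle} would be non-negative. So there is no such selection.
\end{example}

For upper semicontinuous operators, a monotone selection can be completed inside the graph.

\begin{lemma}\label{max}
Let $T$ be an upper semicontinuous operator on $\R^2$ with $f_T^{1/2}$ monotone. Then there is a maximal monotone map $M$ with $\emptyset\neq M(x)\subset T(x)$ for all $x\in\R^2$.
\end{lemma}
\begin{proof}
Let $M$ be a maximal monotone extension of the selection $\sigma$ given by Theorem \ref{main1}. For $a\in M(x)$, $v\in\R^2$ and $t>0$ we have $\ip av\leq\ip{\sigma(x+tv)}v\leq h_{T(x+tv)}(v)$. Letting $t\downarrow0$ gives $\ip av\leq h_{T(x)}(v)$, so $a\in T(x)$.
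\end{proof}

Estimates of Filippov type, as in \cite{DF}, match a given trajectory with a nearby one. In the plane, all initial points can be treated at once.

\begin{corollary}
Let $F$ be an upper semicontinuous operator on $\R^2$, relaxed one-sided Lipschitz with constant $L$. There is a semigroup $(\Phi_t)_{t\geq0}$ of maps of $\R^2$ such that each $\Phi_t$ is $e^{Lt}$-Lipschitz and each curve $t\mapsto\Phi_t(x_0)$ solves $\dot x\in F(x)$, $x(0)=x_0$.
\end{corollary}
\begin{proof}
Apply Lemma \ref{max} to $LI-F$, and then part 5 of Theorem \ref{MM}.
\end{proof}

\subsection{Quasi-variational inequalities}

For an operator $T$ on $\R^n$ and a convex set $X$, let $\mathrm{VI}(T,X)$ be the set of $z\in X$ for which some $z^*\in T(z)$ satisfies $\ip{z^*}{y-z}\geq0$ for all $y\in X$. Given $K:C\tos\R^n$, a \emph{projected solution} \cite{ASV,CZ} is a point $x\in C$ that is the projection $P_C(z)$ of some $z\in\mathrm{VI}(T,K(x))$. In the next result $T$ need not be quasimonotone and the inner problems may have many solutions. They can nevertheless be solved in a stable, single-valued way.

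\begin{theorem}
Let $C\subset\R^2$ be non-empty, compact and convex. Suppose that
\begin{enumerate}
\item $K:C\tos\R^2$ is closed and lower semicontinuous, with non-empty convex values and bounded range;
\item $T$ is an upper semicontinuous operator on $\R^2$;
\item $f_T^{1/2}(x,y)+f_T^{1/2}(y,x)\leq-\mu\|x-y\|^2$ for some $\mu>0$ and all $x,y$.
\end{enumerate}
Then there is a continuous function $z:C\times\R^2\to\R^2$, which is $1/\mu$-Lipschitz in its second variable, such that $z(x,b)\in\mathrm{VI}(T-b,K(x))$ for all $x$ and $b$. The map $x\mapsto P_C(z(x,0))$ has a fixed point, and each of its fixed points is a projected solution.
\end{theorem}
\begin{proof}
Let $M$ be given by Lemma \ref{max} for the operator $T-\mu I$, and put
\[
z(x,b)=(M+N_{K(x)}+\mu I)^{-1}(b).
\]
By Theorem \ref{MM}, this is well defined and $1/\mu$-Lipschitz in $b$. It is the only element of $\mathrm{VI}(M+\mu I-b,K(x))$, which is contained in $\mathrm{VI}(T-b,K(x))$.

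Let $(x_k,b_k)\to(x,b)$. The points $z_k=z(x_k,b_k)$ are bounded, and so are the corresponding vectors $z_k^*\in M(z_k)$. Any cluster point $(\bar z,\bar z^*)$ has $\bar z\in K(x)$ and $\bar z^*\in M(\bar z)$. Lower semicontinuity of $K$ gives $\ip{\bar z^*+\mu\bar z-b}{y-\bar z}\geq0$ for all $y\in K(x)$. Thus $\bar z=z(x,b)$, and $z$ is continuous. The last assertion follows from Brouwer's theorem and the definition of a projected solution.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ASV} D.~Aussel, A.~Sultana, and V.~Vetrivel. On the existence of projected solutions of quasi-variational inequalities and generalized Nash equilibrium problems. \emph{J. Optim. Theory Appl.}, 170:818--837, 2016.

\bibitem{BF} R.~Baier and E.~Farkhi. Regularity of set-valued maps and their selections through set differences. Part 2: One-sided Lipschitz properties. \emph{Serdica Math. J.}, 39:391--422, 2013.

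\bibitem{BoFe} T.~Bonnesen and W.~Fenchel. \emph{Theorie der konvexen K\"orper}. Springer, Berlin, 1934.

\bibitem{BMMS} G.~Bouchitt\'e, O.~Mattei, G.~W. Milton, and P.~Seppecher. On the forces that cable webs under tension can support and how to design cable webs to channel stresses. \emph{Proc. R. Soc. A}, 475:20180781, 2019.

\bibitem{Brezis} H.~Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, Amsterdam, 1973.

\bibitem{CDR} R.~Connelly, E.~D. Demaine, and G.~Rote. Straightening polygonal arcs and convexifying polygonal cycles. \emph{Discrete Comput. Geom.}, 30:205--239, 2003.

\bibitem{CZ} J.~Cotrina and J.~Z\'u\~niga. Quasi-equilibrium problems with non-self constraint map. \emph{J. Global Optim.}, 75:177--197, 2019. Statements are numbered as in arXiv:1803.03707.

\bibitem{DF} T.~Donchev and E.~Farkhi. Stability and Euler approximation of one-sided Lipschitz differential inclusions. \emph{SIAM J. Control Optim.}, 36:780--796, 1998.

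\bibitem{FS} C.~Fefferman and P.~Shvartsman. Sharp finiteness principles for Lipschitz selections. \emph{Geom. Funct. Anal.}, 28:1641--1705, 2018.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, Berlin, 1998.

\bibitem{RSS} G.~Rote, F.~Santos, and I.~Streinu. Expansive motions and the polytope of pointed pseudo-triangulations. In \emph{Discrete and Computational Geometry: The Goodman--Pollack Festschrift}, pages 699--736. Springer, Berlin, 2003.

\end{thebibliography}

\end{document}
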